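\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Learning a Single Neuron from Any Nonzero Initialization:\\ SGD Succeeds Where Gradient Descent Fails}
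\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient methods for learning a realizable neuron $\bx\mapsto\sigma(\bv^\top\bx)$ with a monotone activation and inputs that are spread near the origin. In this setting Yehudai and Shamir proved convergence with probability about $1/2$, and asked for high-probability guarantees without spherical symmetry. We show that under the same assumptions, stochastic gradient descent (SGD) with a constant step size converges at a linear rate, with probability one, from every nonzero initialization. Our iteration bound is tight in the step size, the batch size and the accuracy. For gradient descent the answer depends on the initialization scale. It succeeds with high probability below a dimension-free threshold, but at the standard scale it can fail with probability $1-e^{-\Omega(d)}$.
\end{abstract}

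\section{Introduction}

Gradient methods are the default way to fit neural networks, and a single neuron is the smallest model on which convexity does not explain their success. Given an activation $\sigma$, a distribution $\Dcal$ on $\reals^d$ and an unknown unit vector $\bv$, the task is to minimize
\[
F(\bw)=\E_{\bx\sim\Dcal}\left[\tfrac12\big(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)\big)^2\right].
\]

Yehudai and Shamir \cite{ys} analyzed this problem when $\sigma$ is monotone and the two-dimensional marginals of $\Dcal$ are spread near the origin. Their main theorem \cite[Thm.~5.3]{ys} states that gradient flow, gradient descent and SGD approach $\bv$ provided that $\norm{\bw_0-\bv}<1$. A centered Gaussian initialization satisfies this with probability below $1/2$. Moreover, to reach squared error $\epsilon$, their SGD guarantee needs a step size $O(\epsilon^2)$. They proved a high-probability result for the ReLU with spherically symmetric inputs, and left other distributions open, including unit-variance Gaussians with nonzero mean. Vardi, Yehudai and Shamir \cite{vys} later gave a positive answer for gradient descent on the ReLU from a polynomially small initialization.

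In this paper we treat all initialization scales, and the full class of activations and distributions of \cite{ys}. Our contributions are the following.
\begin{itemize}
\item In Sec.~\ref{sec:neg} we show that random initialization is not enough for the deterministic methods. For every $\tau>0$ there are distributions satisfying the assumptions of \cite{ys}, with dimension-free spread parameters, on which gradient flow and small-step gradient descent from $\Ncal(\zero,\tau^2I/d)$ converge to $\zero$ with probability $1-e^{-\Omega(d)}$. For a large constant $\tau$, this happens already for $\Dcal=\Ncal(2\bv,I)$.
\item In Sec.~\ref{sec:grad} we prove a lower bound on the progress made by a single sample. It holds at every angle between $\bw$ and $\bv$.
\item Sec.~\ref{sec:sgd} contains our main result. Under exactly the assumptions on $\Dcal$ and $\sigma$ made in \cite[Thm.~5.3]{ys}, SGD converges almost surely from \emph{every} $\bw_0\ne\zero$. With step size $\eta$ and batch size $B$, and the other parameters fixed, it needs
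\[
O\left(\frac1\eta\log\frac{B}{\eta\epsilon}\right)
\]
iterations. The step size does not depend on $\epsilon$, and we prove a matching lower bound. For inputs of norm $\Theta(\sqrt d)$, the guaranteed sample size drops from $\Omega(d^5/\epsilon^2)$ in \cite{ys} to $O(d\log(d/\epsilon))$. The result extends to unbounded inputs, including Gaussians with nonzero mean.
\item In Sec.~\ref{sec:gd} we show that gradient descent and gradient flow converge linearly with high probability, for all these activations, once $\tau$ is below a dimension-free threshold.
\end{itemize}

\subsection{Related Work}

Besides \cite{ys}, the closest work is \cite[Sec.~5]{vys}. It studies a ReLU neuron with a bias, and notes that its argument raises the success probability of gradient descent to $1-e^{-\Omega(d)}$ in the bias-free case as well. It assumes in addition that the one-dimensional marginals have bounded density. For inputs of norm at most $R$, its stated guarantee uses an initialization of norm $O(R^{-3})$ and contracts the error by a factor $1-O(R^{-44})$ per step. The idea that a small initialization yields high probability is theirs. Sec.~\ref{sec:gd} obtains this conclusion for general activations, with no upper bound on densities, and with $R$ replaced by a directional second moment. Our proof compares progress with path length, a device also used in \cite{os}.

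Frei, Cao and Gu \cite{fcg} obtained an $O(1/\epsilon)$ bound for realizable SGD, which for the ReLU still requires $\norm{\bw_0-\bv}\le1$. For the ReLU with standard Gaussian inputs, linear rates from special initializations appear in \cite{sol,ksa}. SGD constrained to the sphere was studied beyond Gaussian inputs in \cite{bpz}, and recently by Young \cite{young}, whose near-linear sample bounds concern product distributions and smooth activations. Methods based on a convex surrogate loss \cite{kkks,wzdd} tolerate label noise, but they do not follow the gradient of $F$.

The idea that stochasticity carries iterates away from bad stationary points is well established \cite{ge}. Closest to our use of it, Tan and Vershynin \cite{tv} proved by an anti-concentration argument that SGD converges from an arbitrary initialization for $\sigma(z)=|z|$ and inputs uniform on a sphere. They use rotational invariance to reduce the dynamics to two dimensions. We have no such symmetry, and in our setting gradient flow can fail on an open set of initializations.

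Failures of gradient methods on a single ReLU are known for finitely supported data \cite[Thm.~3.1]{ys}, \cite{lsy}, and for neurons with a bias \cite{vys}. Those examples violate the spread assumption, whereas ours satisfy it.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} Throughout, $d\ge2$, $\norm\bv=1$ and $[z]_+=\max\{z,0\}$. For $\bw\neq\zero$, $\theta(\bw)\in[0,\pi]$ is the angle between $\bw$ and $\bv$. We let $V_\bw$ be the plane spanned by $\bw$ and $\bv$ (a fixed plane containing $\bv$ if they are parallel), and $P_\bw$ the orthogonal projection onto it. We write
\[
a=\bw^\top\bx,\qquad b=\bv^\top\bx,\qquad D(\bw)=\norm{\bw-\bv}^2-1=\norm\bw^2-2\bv^\top\bw,
\]
and denote by $\Lambda$ the largest eigenvalue of $\E[\bx\bx^\top]$.

\textbf{Gradients.} As in \cite{ys}, $\sigma$ has one-sided derivatives everywhere, which agree outside a finite set, and $\sigma'(z)$ is a fixed value between them. The gradient on a sample is $\bg(\bw,\bx)=\sigma'(a)(\sigma(a)-\sigma(b))\bx$, and $\nabla F(\bw)=\E[\bg(\bw,\bx)]$.

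\textbf{Algorithms.} We consider three methods, all started at $\bw_0$.
\begin{itemize}
\item \textbf{Gradient descent}: $\bw_{t+1}=\bw_t-\eta\nabla F(\bw_t)$.
\item \textbf{SGD} with batch size $B\geq1$: $\bw_{t+1}=\bw_t-\frac\eta B\sum_{i=1}^B\bg(\bw_t,\bx_{t,i})$, with independent $\bx_{t,i}\sim\Dcal$.
\item \textbf{Gradient flow}: any absolutely continuous solution of $\dot\bw_t=-\nabla F(\bw_t)$.
\end{itemize}

\textbf{Assumptions.} The following is Assumption 4.1 of \cite{ys}, together with the derivative bound in their Assumption 5.2. We state their remaining hypothesis, bounded inputs, where it is used.

\begin{assumption}\label{as}
There are $\alpha,\beta,\gamma,L>0$ such that:
\begin{enumerate}
\item The projection of $\bx$ on any two-dimensional subspace containing $\bv$ has a density, which is at least $\beta$ on the disc of radius $\alpha$ around the origin.
\item $0\le\sigma'\le L$ everywhere, and $\sigma'\ge\gamma$ on $(0,2\alpha)$.
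\end{enumerate}
\end{assumption}

To allow initializations of any norm, fix $W\ge\max\{2,1+\norm{\bw_0-\bv}\}$, and fix $\alpha_0\in(0,\alpha]$ such that $\sigma'\ge\gamma$ on $(0,W\alpha_0)$. This is not an extra assumption, since $\alpha_0=2\alpha/W$ always qualifies. For the ReLU, leaky ReLU and softplus one can take $\alpha_0=\alpha$. We set
\[
\Bcal=\{\bw:\norm{\bw-\bv}\le W-1\},\qquad p=\beta\alpha_0^2,\qquad\lambda=\frac{\alpha_0^4\beta\gamma^2}{50}.
\]
Note that $p\le1/\pi$, and that $\norm\bw\le W$ on $\Bcal$.

\section{Random Initialization Is Not Enough for Gradient Descent}\label{sec:neg}

For the ReLU and spherically symmetric inputs, gradient flow converges to $\bv$ whenever $0<\norm{\bw_0}\le2$ and $\theta(\bw_0)<\pi$ \cite[Thm.~6.4]{ys}. Without symmetry, the origin can attract almost all of the initialization distribution. The case $\tau=1$ below is the standard Xavier scale.

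\begin{theorem}\label{thm:fail}
Let $\sigma$ be the ReLU. For every $\tau>0$ there are $\beta,\eta_0,c,C>0$, depending only on $\tau$, with the following property. For every $d\ge3$ there is a distribution with $\norm\bx^2\le10d$ and $\Lambda\le5$, satisfying Assumption~\ref{as} with $\alpha=1$ and this $\beta$, such that with probability at least $1-Ce^{-cd}$ over $\bw_0\sim\Ncal(\zero,\tau^2I/d)$, gradient flow and gradient descent with any $\eta\le\eta_0$ converge to $\zero$.
\end{theorem}

A similar failure occurs in the family singled out in \cite[Sec.~6.2]{ys}.

\begin{theorem}\label{thm:gauss}
Let $\sigma$ be the ReLU and $\Dcal=\Ncal(2\bv,I)$. There are absolute constants $\tau_0,\eta_0,c,C>0$ such that gradient flow and gradient descent with any $\eta\le\eta_0$ converge to $\zero$:
\begin{enumerate}
\item from every $\bw_0=-y\bv+\bw_\perp$ with $\bw_\perp\perp\bv$ and $0<\norm{\bw_\perp}<\min\{y,y^2/405\}$;
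\item with probability at least $1-Ce^{-cd}$ over $\bw_0\sim\Ncal(\zero,\tau^2I/d)$, for every $\tau\ge\tau_0$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:neg}. For intuition, let $\bw=-y\bv+\bw_\perp$ with $y>0$. Nonzero labels affect the gradient only through inputs on which both neurons are active. These form a sector of angle about $\norm{\bw_\perp}/y$, and their contribution is of order $\norm{\bw_\perp}^2/y^2$. The remaining inputs only shrink $\bw$. If they shrink $\bw_\perp$ more than twice as fast as $y$, then the ratio $\norm{\bw_\perp}/y^2$, once small, keeps decreasing, and the labels remain negligible forever.

\section{Under Mild Assumptions, Samples Make Progress at Every Angle}\label{sec:grad}

We measure the progress due to a sample by
\[
\ell(\bw,\bx)=\inner{\bg(\bw,\bx),\bw-\bv}=\sigma'(a)(\sigma(a)-\sigma(b))(a-b)\ \ge0.
\]
The first lemma says that the distance to $\bv$ never increases, even along a stochastic trajectory. This observation is familiar from the Kaczmarz method \cite{sv}, and was used for neurons in \cite{fcg}.

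\begin{lemma}\label{lem:mono}
Suppose that Assumption~\ref{as}(2) holds.
\begin{enumerate}
\item If $\bw'$ is obtained from $\bw$ by an SGD step on samples of norm at most $R$, and $\eta\le1/(L^2R^2)$, then $D(\bw')\le D(\bw)-\frac\eta B\sum_{i}\ell(\bw,\bx_i)$.
\item We have $\norm{\nabla F(\bw)}^2\le L^2\Lambda\,\E[\ell(\bw,\bx)]$. A gradient descent step with $\eta\le1/(L^2\Lambda)$ satisfies $D(\bw')\le D(\bw)-\eta\,\E[\ell(\bw,\bx)]$, and gradient flow satisfies $\frac{d}{dt}D(\bw_t)=-2\,\E[\ell(\bw_t,\bx)]$.
\end{enumerate}
In each case the trajectory stays in $\Bcal$.
\end{lemma}

The lower bound on $\E[\ell]$ in \cite[Thm.~4.2]{ys} vanishes as $\theta(\bw)\to\pi$. The first part of the next theorem is a pointwise form of that bound, with the same proof idea. The second part also uses the inputs with $a>0>b$, and has no restriction on the angle.

\begin{theorem}\label{thm:prog}
Under Assumption~\ref{as}, for every nonzero $\bw\in\Bcal$ there is a function $q$ of $P_\bw\bx$, with $0\le q\le\gamma^2\alpha_0^2$ and $\E[q]\ge\lambda$, such that for all $\bx$:
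\begin{enumerate}
\item $\ell(\bw,\bx)\ge q\,\norm{\bw-\bv}^2$ if $\theta(\bw)\le2\pi/3$;
\item $\ell(\bw,\bx)\ge q\,D(\bw)$ for every value of $\theta(\bw)$.
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:grad}. As a consequence, all three methods drive $[D(\bw_t)]_+$ to zero geometrically, and they converge to $\bv$ if $D$ ever becomes negative. The only question is whether $D$ crosses zero.

\section{SGD Converges from Every Nonzero Initialization}\label{sec:sgd}

\subsection{Convergence at a Linear Rate}

\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumption~\ref{as} holds and $\norm\bx\le R$ almost surely. Run SGD from any $\bw_0\ne\zero$, with any batch size $B$ and any step size $0<\eta\le1/(L^2R^2)$. Then for all $\epsilon,\delta\in(0,1)$ and
\begin{equation}\label{eq:T}
T\ \ge\ \frac1{\eta\lambda}\left(\log\frac1\epsilon+3\log\frac{BW}{\eta\lambda}+\frac{90}{p}\log\frac3\delta\right),
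\end{equation}
with probability at least $1-\delta$ we have $\norm{\bw_t-\bv}^2\le\epsilon$ for all $t\ge T$. Moreover, almost surely $\sup_t\,(1-\eta\lambda)^{-t}\norm{\bw_t-\bv}^2<\infty$.
\end{theorem}

The bound does not deteriorate when $\bw_0$ is close to the origin or points exactly away from $\bv$. The condition $\bw_0\ne\zero$ cannot be dropped, because the origin is a fixed point when $\sigma'(0)=0$. The theorem applies to the distributions of Thm.~\ref{thm:fail}. On those, with the same initialization and step size, SGD succeeds with every finite batch size while gradient descent fails with high probability.

The key step is that sampling pushes $D$ across zero, with a probability that is uniform in $\bw$.

\begin{lemma}\label{lem:escape}
In the setting of Thm.~\ref{thm:main}, let $h=\eta\gamma^2\alpha_0^2$ and $\Delta=(h/B)^3/5000$. From any nonzero $\bw\in\Bcal$ with $D(\bw)\le\Delta$, two SGD steps lead to a point with $D<0$ with probability at least $\eta\lambda p/43$.
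\end{lemma}

The proofs are in Appendix~\ref{app:sgd}. The argument has four steps.
\begin{enumerate}
\item By Thm.~\ref{thm:prog}(2), $D$ falls below $\Delta$. The tiny size of $\Delta$ costs only a logarithm.
\item Suppose that $\bw$ points almost exactly along $-\bv$. One sample can move it sideways by about $h\norm\bw/B$. This may be an arbitrarily small displacement, but it is a rotation by an angle of order $h/B$, whatever the norm of $\bw$.
\item After the rotation, the inputs with $a,b>0$ form a sector of angle $\Omega(h/B)$. The next batch hits it with probability $\Omega(B\cdot ph/B)=\Omega(\eta\lambda)$, so the batch size cancels. A hit lowers $D$ by more than $\Delta$, because the size of this update is governed by $\norm{\bw-\bv}\ge1$ rather than by $\norm\bw$.
\item Once $D$ is negative it stays negative, and Thm.~\ref{thm:prog}(1) gives a linear rate.
\end{enumerate}

Apart from the norm bound, each step looks only at the projection of the samples on one plane. This lets us remove the boundedness assumption.

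\begin{corollary}\label{cor:unb}
Suppose only that Assumption~\ref{as} holds. Let $\bw_0\neq\zero$, $R\ge\alpha$ and $\eta\le1/(L^2R^2)$, and let $T$ satisfy \eqref{eq:T}. Then SGD satisfies $\norm{\bw_T-\bv}^2\le\epsilon$ with probability at least $1-\delta-BT\Pr(\norm\bx>R)$.
\end{corollary}

For example, take the ReLU and $\Dcal=\Ncal(\boldsymbol\mu,I)$ with $\norm{\boldsymbol\mu}=O(1)$. Assumption~\ref{as} holds with $\alpha=1$ and $\beta=e^{-(1+\norm{\boldsymbol\mu})^2/2}/(2\pi)$. Choose $R=\norm{\boldsymbol\mu}+2\sqrt d$, $\eta=R^{-2}$ and $B=1$. From any nonzero $\bw_0$ of norm at most $\mathrm{poly}(d)$, SGD reaches squared error $\epsilon$ after $T=O(d\log(d/(\epsilon\delta)))$ samples, with probability at least $1-\delta-Te^{-d/2}$. For SGD, this answers the question of \cite{ys} about Gaussians with nonzero mean.

\subsection{A Matching Lower Bound}

The term $\log(B/\eta)$ in \eqref{eq:T} is necessary, even for a symmetric distribution.

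\begin{theorem}\label{thm:lower}
Let $\sigma$ be the ReLU, let $\Dcal$ be uniform on the unit disc in $\reals^2$, and run SGD from $\bw_0=-\bv$ with $\eta\le1/2$. Then for every $T$,
\[
\norm{\bw_T-\bv}^2\ge e^{-4\eta T}\qquad\text{and}\qquad\Pr(\norm{\bw_T-\bv}\le1)\le\frac{16\eta}{B}e^{\eta T}.
\]
\end{theorem}

Reaching squared error $\epsilon\le1/2$ with probability $1/2$ therefore requires $T=\Omega(\eta^{-1}\log(B/(\eta\epsilon)))$. Here $\lambda$, $p$ and $W$ are absolute constants, so this matches Thm.~\ref{thm:main}. We do not claim that the dependence of \eqref{eq:T} on $\alpha,\beta,\gamma$ is optimal.

\section{High-Probability Convergence of Gradient Descent at Small Scales}\label{sec:gd}

The condition $\norm{\bw_0-\bv}<1$ of \cite{ys} can be written as $\norm{\bw_0}<2\cos\theta(\bw_0)$, so it excludes all obtuse angles. We now enlarge this region by a dimension-free margin. In this section $W=3$, $\Lambda<\infty$, and
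\[
\kappa=\sqrt{\lambda/(L^2\Lambda)}.
\]

\begin{theorem}\label{thm:gd}
Suppose that Assumption~\ref{as} holds and $0<\norm{\bw_0}<2\cos\theta(\bw_0)+\kappa$. Then for all $t$:
\begin{enumerate}
\item (Gradient flow) $\norm{\bw_t-\bv}^2\le e^{-2\lambda t}\norm{\bw_0-\bv}^2$.
\item (Gradient descent) If $\eta\le1/(L^2\Lambda)$, then $\norm{\bw_t-\bv}^2\le(1-\eta\lambda)^t\norm{\bw_0-\bv}^2$.
\end{enumerate}
The second conclusion also holds if instead $0<\norm{\bw_0}\le\eta\lambda/2$ and $\theta(\bw_0)\le2\pi/3$.
\end{theorem}

A random direction is nearly orthogonal to $\bv$, so this margin suffices for high probability.

\begin{corollary}\label{cor:gd}
Let $\bw_0\sim\Ncal(\zero,\tau^2I/d)$. If $0<\tau\le\kappa/4$, both conclusions of Thm.~\ref{thm:gd} hold with probability at least $1-e^{-d/2}-e^{-\kappa^2d/32}$. If $0<\tau\le\eta\lambda/4$, the second holds with probability at least $1-e^{-d/2}-e^{-d/8}$.
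\end{corollary}

The proofs are in Appendix~\ref{app:gd}. When $\alpha,\beta,\gamma,L,\Lambda$ are constants, a constant scale $\tau$ and $O(\log(1/\epsilon))$ steps suffice with probability $1-e^{-\Omega(d)}$. By Thm.~\ref{thm:fail}, the admissible scale must depend on the distribution. We leave open the sharp form of this dependence, and the extension of Thm.~\ref{thm:main} to noisy labels.

\appendix

\section{Proofs from Sec.~\ref{sec:neg}}\label{app:neg}

Here $\sigma$ is the ReLU and $\bx$ has a density, so for $\bw\ne\zero$,
\[
-\nabla F(\bw)=-\E\big[[a]_+\bx\big]+\bk(\bw),\qquad\bk(\bw):=\E[\ind(a>0,b>0)\,b\,\bx].
\]
For a linear coordinate $A$ of $\bw$, we write $\dot A$ for the corresponding coordinate of $-\nabla F(\bw)$. A gradient descent step thus maps $A$ to $A+\eta\dot A$. We use four elementary facts.

\medskip\noindent\textbf{(F1) Symmetric inputs.} Suppose that $\bx$ is spherically symmetric with $\E[\bx\bx^\top]=\varsigma I$, and that $\psi=\pi-\theta(\bw)\le\pi/2$. Then
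\[
\E\big[[a]_+\bx\big]=\tfrac\varsigma2\bw,\qquad\bk(\bw)\in V_\bw,\qquad\norm{\bk(\bw)}\le\varsigma\psi^2/\pi,\qquad\bv^\top\bk(\bw)\le\varsigma\psi^3/\pi.
\]
The first two claims follow from symmetry. For the others, the direction of $P_\bw\bx$ is uniform and independent of its norm, and $\E\norm{P_\bw\bx}^2=2\varsigma$. The sector $\{a>0,b>0\}$ has probability $\psi/(2\pi)$, and on it $b\le\psi\norm{P_\bw\bx}$.

\medskip\noindent\textbf{(F2) Invariant regions.} Let an open region be defined by the positivity of some linear coordinates, and by constraints $A<MY^j$ between them, with $j\in\{0,1,2\}$. Suppose that throughout the region $\dot A/A\ge-6$ for each coordinate, and $\dot A/A\le j\dot Y/Y$ for each constraint. Then gradient flow and gradient descent with $\eta\le1/7$ never leave it. For the flow, coordinates decay at most exponentially and the ratios $A/Y^j$ do not increase. For a discrete step, positivity is preserved and $1+\eta\dot A/A\le1+j\eta\dot Y/Y\le(1+\eta\dot Y/Y)^j$.

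\medskip\noindent\textbf{(F3) Perturbations.} Take a trajectory of a Lipschitz vector field on the time interval $[0,1]$. Perturb the initial point by at most $\zeta$, and perturb the field by at most $\zeta$ on the unit neighborhood of the trajectory. For small $\zeta$ and $\eta$, Gr\"onwall's inequality shows that any perturbed trajectory at time $1$, and the perturbed Euler iteration at step $\lfloor1/\eta\rfloor$, are within $O(\zeta+\eta)$ of the original endpoint. The constants depend only on the Lipschitz constant of the original field and on its size along the trajectory.

\medskip\noindent\textbf{(F4) Convergence to the origin.} Suppose that Assumption~\ref{as} holds, that $\eta\le1/\Lambda$, and that $\bv^\top\bw_t<0$ for all large $t$. Then $\bw_t\to\zero$. Indeed, for such $t$ we have $0<\norm{\bw_t}^2\le D(\bw_t)$, and $D(\bw_t)$ decays geometrically by Lemma~\ref{lem:mono} and Thm.~\ref{thm:prog}(2). These two results are proved independently in Appendix~\ref{app:grad}.

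\begin{proof}[Proof of Thm.~\ref{thm:fail}]
\emph{The distribution.} Choose coordinates with $\bv=\be_1$. Let $\bz$ be uniform in the ball of radius $\sqrt{d+2}$, and let $\tilde\bz=(z_3,\dots,z_d)$. Then $\E[\bz\bz^\top]=I$ and $\E[z_1^4]\le3$. Let $U,U'$ be uniform on $[1,2]$, with $U,U',\bz$ independent. For a small $\zeta=\zeta(\tau)\in(0,1)$ chosen below, put $\nu=\zeta^5$. Let $\Dcal$ be the mixture of
\[
\bx^{(1)}=(\zeta U,\ U',\ \tilde\bz),\qquad\bx^{(2)}=(-\nu U,\ z_2,\ 2\tilde\bz),\qquad\bx^{(3)}=\bz,
\]
with weights proportional to $1,1,\nu$. Each component has a density, squared norm at most $10d$, and second moment matrix at most $5I$. The planar marginals of $\bz$ have density $\frac{d}{2\pi(d+2)}(1-\frac{r^2}{d+2})^{(d-2)/2}$ at radius $r$, which is at least $1/20$ for $r\le1$. So Assumption~\ref{as} holds with $\alpha=1$ and $\beta=\nu/60$. After rescaling time and step size by $2+\nu$, we may compute velocities using the weights $1,1,\nu$ themselves.

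The distribution is invariant under orthogonal maps of the last $d-2$ coordinates. Hence the trajectory has the form $\bw=(-y,-\xi,\rho\bn)$, where $\bn$ is a fixed unit vector and initially $\rho>0$. Put $G=\bn^\top\tilde\bz$. This variable is symmetric, with $\E G^2=1$ and $\E G^4\le3$. By H\"older's inequality, $\frac14\le\E[G]_+\le\frac12$ and $\E|G|^3\le3$.

On the first component, $a=-\zeta Uy-U'\xi+\rho G$ and $b=\zeta U$. With $Z=\ind(a>0)(a-\zeta U)$, its contribution to $(\dot y,\dot\xi,\dot\rho)$ is
\begin{equation}\label{eq:c1}
\big(\zeta\,\E[ZU],\ \E[ZU'],\ -\E[ZG]\big).
\end{equation}
On the second component, $a=\nu Uy-\xi z_2+2\rho G$ and $b<0$. Its contribution is
\begin{equation}\label{eq:c2}
\big(-\nu\,\E[[a]_+U],\ \E[[a]_+z_2],\ -2\,\E[[a]_+G]\big).
\end{equation}

\emph{The first unit of time.} Let $Y=y/\zeta$. On bounded sets of $(Y,\xi,\rho)$, the velocity is within $O(\zeta)$, uniformly in $d$, of that of the system
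\[
\dot Y=\E[UQ],\qquad\dot\xi=\E[U'Q]-\xi/2,\qquad\dot\rho=-\E[GQ]-2\rho,\qquad Q:=[\rho G-U'\xi]_+.
\]
This follows from \eqref{eq:c1} and \eqref{eq:c2}, since $|Z-Q|\le2\zeta+2\zeta^2|Y|$ and the third component contributes $O(\nu/\zeta)$. The limiting system is Lipschitz with an absolute constant.

Start it at $(0,0,\tau)$. Since $\dot\xi\ge-\xi/2$, we have $\xi\ge0$. It follows that $0\le Q\le\rho[G]_+$ and $\tau e^{-3t}\le\rho\le\tau$, and then that $\xi,Y\le\tau t$. For $t\le1/20$ we get $\E Q\ge\rho/4-2\xi\ge\tau/10$. Hence $Y(1)\ge\tau/200$ and $\xi(1)\ge e^{-1/2}\tau/200$, so the state at time $1$ lies in $[\tau/400,\tau]^3$.

By (F3) there is $\zeta_0=\zeta_0(\tau)>0$ such that, if
\begin{equation}\label{eq:init}
\max\{\zeta,\ \eta,\ |y_0|/\zeta,\ |\xi_0|,\ |\rho_0-\tau|\}\le\zeta_0,
\end{equation}
then the true trajectory reaches a point with $(Y,\xi,\rho)\in[\tau/800,2\tau]^3$. Write $m=\xi+\rho$. For some $M=M(\tau)$, independent of $\zeta$, such a point lies in
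\[
\Rcal=\{y,\xi,\rho>0,\quad\rho<M\xi^2,\quad m<My^2/\zeta^2,\quad m<M\}.
\]

\emph{The region $\Rcal$ is invariant.} In this part, the constants in $O(\cdot)$ depend only on $M$. In $\Rcal$ we have $\rho/\xi\le M^2$, $m/y\le M/\zeta$ and $m^3/y^4\le M^3/\zeta^4$. We bound the three contributions in turn.

On the first component, $a>0$ implies $G>\xi/\rho$. By Markov's inequality,
\[
\Pr(a>0)\le\rho^2/\xi^2\le M\rho,\qquad\E[G\,\ind(a>0)]\le3\rho^2/\xi^2\le3M\rho.
\]
Also $-2\zeta\,\ind(a>0)\le Z\le\rho[G]_+$. So the first entry of \eqref{eq:c1} is at least $-4\zeta^2M\rho\ge-O(\zeta)y$. The second lies between $-4\zeta M\rho\geq-O(\zeta)\xi$ and $\rho$. The third lies between $-\rho$ and $6\zeta M\rho$.

The first entry of \eqref{eq:c2} is at least $-4\nu(\nu y+m)\ge-O(\zeta)y$. Since $(z_2,G)$ is rotationally invariant, the other two entries equal $-\omega\xi$ and $-4\omega\rho$, where
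\[
\omega=\frac1{2s}\E\Big[|G|\big([\nu Uy+s|G|]_+-[\nu Uy-s|G|]_+\big)\Big],\qquad s=\sqrt{\xi^2+4\rho^2}.
\]
For $t,u\ge0$ we have $u\le[t+u]_+-[t-u]_+\le2u$, and therefore $\omega\in[\frac12,1]$.

For the third component we apply (F1) with $\psi\le\sqrt{\xi^2+\rho^2}/y$. The part of $\bk(\bw)$ orthogonal to $\bv$ is parallel to $(0,-\xi,\rho\bn)$. So the contributions to $\dot\xi/\xi$ and $\dot\rho/\rho$ have absolute value at most $\nu(\frac12+m/y^2)=O(\zeta)$. The contribution to $\dot y/y$ is at least $-\nu(\frac12+m^3/y^4)\geq-O(\zeta)$.

Adding up, we have throughout $\Rcal$
\begin{gather*}
\dot y/y\ge-O(\zeta),\qquad\dot\xi/\xi\ge-\omega-O(\zeta),\qquad-5-O(\zeta)\le\dot\rho/\rho\le-4\omega+O(\zeta),\\
\dot m\le-\omega\xi+(1-4\omega)\rho+O(\zeta)m\le-\big(\tfrac12-O(\zeta)\big)m.
\end{gather*}
Fix $\zeta\le\zeta_0$ so small that these give $\dot\rho/\rho\le2\dot\xi/\xi$ and $\dot m/m\le\min\{0,2\dot y/y\}$, and that all four logarithmic velocities are at least $-6$. By (F2), $\Rcal$ is invariant. By (F4), the trajectory converges to $\zero$ if $\eta_0(\tau)$ is small enough. Finally, $\zeta$ and $\zeta_0$ do not depend on $d$. By Gaussian concentration, the conditions on $\bw_0$ in \eqref{eq:init} hold with probability at least $1-Ce^{-cd}$.
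\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gauss}]
Here $\Lambda=5$. By rotational invariance around $\bv$, the trajectory has the form $\bw=-y\bv+\rho\bu$ for a fixed unit vector $\bu\perp\bv$. Put $\omega=\Pr(a>0)$. Gaussian integration by parts gives $\E[[a]_+\bx]=2\E[a]_+\bv+\omega\bw$, so
\begin{equation}\label{eq:gauss}
\dot y=2\E[a]_+-\omega y-\bv^\top\bk(\bw),\qquad\dot\rho=-\omega\rho+\bu^\top\bk(\bw).
\end{equation}
The variable $G=\bu^\top\bx$ is standard normal and independent of $b$. Suppose that $y,\rho>0$, and put $s=2y/\norm\bw\in(0,2)$. Then $\omega=\Pr(G>s)\ge\Pr(G>2)\ge1/45$. By log-concavity, the mean excess $\E[G-s\mid G>s]$ is non-increasing in $s$, and at $s=2$ it equals $0.373\ldots$. Hence $\E[a]_+\ge\omega\norm\bw/3\ge\omega y/3$.

The event $\{a>0,b>0\}$ equals $\{0<b<\rho G/y\}$. The density of $b$ is at most $1$ and $\E[G]_+^3\le1$. Integrating over $b$ first gives $\bv^\top\bk\le(\rho/y)^3$ and $0\le\bu^\top\bk\le(\rho/y)^2$.

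For $M>0$ let $\zeta=1/(135(1+2M^2))$ and $\Rcal_M=\{y,\rho>0,\ \rho<My,\ \rho<\zeta y^2\}$. In this region,
\[
\dot y/y\ge-\omega/3-M^2\zeta,\qquad-1\le\dot\rho/\rho\le-\omega+\zeta\le-2\omega/3-2M^2\zeta.
\]
Thus $\dot\rho/\rho\le\min\{\dot y/y,\,2\dot y/y\}$, and $\Rcal_M$ is invariant by (F2). By (F4), every trajectory that enters it converges to $\zero$. Taking $M=1$ proves the first claim.

For the second claim, pass to the coordinates $(y,\rho)/\tau$. The map $\bw\mapsto\E[[a]_+\bx]$ is positively homogeneous and $5$-Lipschitz, and $\norm{\bk}\le5$. So the rescaled velocity is within $5/\tau$ of the planar system obtained by deleting $\bk$ from \eqref{eq:gauss}. That system does not depend on $d$. Started at $(0,1)$, it satisfies $\rho\ge e^{-t}$ and $\dot y+\omega y>0$, so both coordinates are positive at time $1$.

By (F3) and Gaussian concentration, for $\tau\ge\tau_0$ and $\eta\le\eta_0$, the true trajectory reaches $(y,\rho)\in[c'\tau,C'\tau]^2$ with probability at least $1-Ce^{-cd}$. Here $c',C'>0$ are absolute constants. This square is contained in $\Rcal_{2C'/c'}$ once $\tau_0$ is large enough.
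\end{proof}

\section{Proofs from Sec.~\ref{sec:grad}}\label{app:grad}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $s=\sigma'(a)\frac{\sigma(a)-\sigma(b)}{a-b}$, with $s=0$ if $a=b$. Then $s\in[0,L^2]$ and $\bg(\bw,\bx)=s\,\bx\bx^\top(\bw-\bv)$. A step therefore has the form
\begin{equation}\label{eq:H}
\bw'-\bv=(I-\eta H)(\bw-\bv),
\end{equation}
where $H=\frac1B\sum_is_i\bx_i\bx_i^\top$ for SGD and $H=\E[s\,\bx\bx^\top]$ for gradient descent. In both cases $0\preceq\eta H\preceq I$, so $(I-\eta H)^2\preceq I-\eta H$. The two descent inequalities follow, because $(\bw-\bv)^\top H(\bw-\bv)$ is the corresponding average of $\ell$. For the population matrix, $H^2\preceq L^2\Lambda H$ gives the bound on $\norm{\nabla F}^2$. The identity for the flow is the chain rule.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:prog}]
If $\bw\in\Bcal$ and $\norm{P_\bw\bx}<\alpha_0$, then $a,b<W\alpha_0$. By the choice of $\alpha_0$ and the monotonicity of $\sigma$, such inputs satisfy
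\begin{align}
\ell(\bw,\bx)&\ge\gamma^2(a-b)^2&&\text{if }a>0\text{ and }b>0,\label{eq:pp}\\
\sigma'(a)(\sigma(a)-\sigma(b))&\ge\gamma^2a&&\text{if }a>0\ge b.\label{eq:pm}
\end{align}
If $\bw=\bv$, take $q=\gamma^2\alpha_0^2$. Otherwise there are two cases.

\emph{Case $\theta(\bw)\le2\pi/3$.} In $V_\bw$, the set $\{a>0,b>0\}$ contains an open sector of angle $\pi/3$ and radius $\alpha_0$. Let $q=\gamma^2(a-b)^2/\norm{\bw-\bv}^2$ on this sector and $q=0$ elsewhere. Then $q\le\gamma^2\alpha_0^2$, and both inequalities follow from \eqref{eq:pp} and $\ell\geq0$. The integral of $\cos^2$ over any interval of length $\pi/3$ is at least $\frac12(\frac\pi3-\sin\frac\pi3)>0.09$. In polar coordinates we obtain $\E[q]\ge0.09\,\beta\gamma^2\alpha_0^4/4\ge\lambda$.

\emph{Case $\theta=\theta(\bw)>2\pi/3$.} Choose coordinates in $V_\bw$ with $\bv=(1,0)$ and $\bw=r(\cos\theta,\sin\theta)$. Consider the sector of points $t(-\sin\psi,\cos\psi)$ with $0<t<\alpha_0$ and $0<\psi<\pi/3$. On it, $b=-t\sin\psi<0$ and $a=rt\sin(\theta-\psi)$. Since $\psi\le\theta-\psi\le\pi-\psi$, we have $a\ge r|b|$. By \eqref{eq:pm} and $D(\bw)\le r^2+2r$,
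\[
\ell(\bw,\bx)\ge\gamma^2a(a+|b|)\ge\gamma^2(r^2+r)b^2\ge\tfrac12\gamma^2b^2D(\bw).
\]
Let $q=\gamma^2b^2/2$ on the sector and $q=0$ elsewhere. As $\int_0^{\pi/3}\sin^2\psi\,d\psi>0.3$, we get $\E[q]\ge0.3\,\beta\gamma^2\alpha_0^4/8\ge\lambda$.
\end{proof}

\section{Proofs from Sec.~\ref{sec:sgd}}\label{app:sgd}

\subsection{The Upper Bound}

Since $\alpha_0\le\alpha\le R$ and $\gamma\le L$, we have $h\le1$. Note also that $\eta\lambda=hp/50$.

We first check that \emph{almost surely no iterate is zero}. Fix $\bw\ne\zero$, and subtract the $B$ terms $\frac\eta B\bg(\bw,\bx_i)$ from $\bw$ one at a time. The $i$-th term is a multiple of $\bx_i$. If the partial result before it has a nonzero projection on $V_\bw$, this projection can be cancelled only if $P_\bw\bx_i$ is a nonzero multiple of it. Given the earlier samples, this event has probability zero, because $P_\bw\bx_i$ has a density. The claim follows by induction.

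\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $\phi=h/(8B)\le1/8$. Call $\bw$ \emph{tilted} if $\bw\neq\zero$ and $\theta(\bw)\le\pi-\phi$. We prove two claims about the point $\bw'$ obtained by one step from a nonzero $\bw\in\Bcal$.

\emph{Claim 1. If $\bw$ is not tilted, then $\bw'$ is tilted with probability at least $p/25$.}

Write $\bw=-y\bv+m\bu$, where $\bu\in V_\bw$ is a unit vector orthogonal to $\bv$, $y>0$ and $0\le m\le y\tan\phi\le y/7$. Consider the two events
\[
S_\pm=\{-0.7\alpha_0\le\bv^\top\bx\le-0.5\alpha_0,\quad0.5\alpha_0\le\pm\bu^\top\bx\le0.7\alpha_0\}.
\]
Each is a square inside the open disc of radius $\alpha_0$ in $V_\bw$, so each has probability at least $p/25$. On either square, $b<0$ and $a\ge0.5y\alpha_0-0.7m\alpha_0\ge0.4y\alpha_0$. By \eqref{eq:pm}, a sample in $S_\pm$ contributes to $\bu^\top\bw'$ a term of sign $\mp$ and of absolute value at least
\[
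\frac\eta B\cdot\gamma^2\cdot0.4y\alpha_0\cdot0.5\alpha_0=1.6\,\phi y.
\]
Condition on the first $B-1$ samples. This fixes the sum of all other terms of $\bu^\top\bw'$, and for at least one of the two squares the last term does not oppose that sum. Hence $|\bu^\top\bw'|\ge1.6\,\phi y$ with probability at least $p/25$.

On this event $\bw'\ne\zero$. If $\bv^\top\bw'\ge0$, then $\bw'$ is tilted. Otherwise, Lemma~\ref{lem:mono} gives
\[
0<-\bv^\top\bw'\le\norm{\bw'-\bv}-1\le\norm{\bw-\bv}-1\le\norm\bw\le8y/7.
\]
Therefore $\tan(\pi-\theta(\bw'))\ge|\bu^\top\bw'|/|\bv^\top\bw'|\ge1.4\,\phi\ge\tan\phi$, and again $\bw'$ is tilted.

\emph{Claim 2. If $\bw$ is tilted and $0\le D(\bw)\le\Delta$, then $D(\bw')<0$ with probability at least $3hp/256$.}

In $V_\bw$, the set $\{a>0,b>0\}$ contains a sector of angle $\phi$. Discard the directions within angle $\phi/4$ of the line $\{a=b\}$. The remaining directions have total angle at least $\phi/2$. Let $S$ consist of the points in these directions with norm in $[\alpha_0/2,\alpha_0)$. Its area is at least $3\phi\alpha_0^2/16$, so its probability is at least $3p\phi/16=3hp/(128B)$. The batch therefore hits $S$ with probability at least $1-e^{-3hp/128}\ge3hp/256$.

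Since $\norm{\bw-\bv}\ge1$, on $S$ we have $(a-b)^2\ge\frac{\alpha_0^2}4\sin^2\frac\phi4\ge\alpha_0^2\phi^2/66$. All other samples have $\ell\ge0$. So by \eqref{eq:pp} and Lemma~\ref{lem:mono}, a hit lowers $D$ by at least
\[
\frac hB\cdot\frac{\phi^2}{66}=\frac{(h/B)^3}{4224}>\Delta.
\]

To conclude, recall that $D$ never increases, so we are done as soon as it is negative. If $\bw$ is tilted, apply Claim 2 to the first step. If not, apply Claim 1 to the first step and Claim 2 to the second. The success probability is at least $\frac p{25}\cdot\frac{3hp}{256}=\frac{3\eta\lambda p}{128}\ge\frac{\eta\lambda p}{43}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Almost surely all iterates lie in $\Bcal\setminus\{\zero\}$. Given $\bw_t$, take $q$ from Thm.~\ref{thm:prog}, and let $Q$ be $\eta$ times its average over the batch. Then $0\le Q\le h\le1$ and $\E[Q\mid\bw_t]\ge\eta\lambda$. Lemma~\ref{lem:mono} and Thm.~\ref{thm:prog}(2) give $D(\bw_{t+1})\le(1-Q)D(\bw_t)$. Taking positive parts and then expectations,
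\begin{equation}\label{eq:out}
\E\big[[D(\bw_{t+1})]_+\mid\bw_t\big]\le(1-\eta\lambda)[D(\bw_t)]_+.
\end{equation}
If $D(\bw_t)<0$, then $\theta(\bw_t)<\pi/2$, and Thm.~\ref{thm:prog}(1) gives in the same way
\begin{equation}\label{eq:in}
\E\big[\norm{\bw_{t+1}-\bv}^2\mid\bw_t\big]\le(1-\eta\lambda)\norm{\bw_t-\bv}^2.
\end{equation}
Define
\[
t_1=\left\lceil\frac1{\eta\lambda}\log\frac{3W^2}{\Delta\delta}\right\rceil,\qquad t_2=2\left\lceil\frac{43}{\eta\lambda p}\log\frac3\delta\right\rceil,\qquad t_3=\left\lceil\frac1{\eta\lambda}\log\frac3{\epsilon\delta}\right\rceil.
\]
Each of the following events has probability at most $\delta/3$.
\begin{enumerate}
\item $D(\bw_{t_1})>\Delta$. This follows from \eqref{eq:out}, $D(\bw_0)\le W^2$ and Markov's inequality.
\item $D(\bw_{t_1})\le\Delta$ but $D(\bw_{t_1+t_2})\ge0$. Since $D$ is non-increasing, Lemma~\ref{lem:escape} applies conditionally to each of the $t_2/2$ pairs of steps. The probability is at most $(1-\eta\lambda p/43)^{t_2/2}$.
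\item $D(\bw_{t_1+t_2})<0$ but $\norm{\bw_{t_1+t_2+t_3}-\bv}^2>\epsilon$. Here \eqref{eq:in} applies at each of the last $t_3$ steps, so the probability is at most $e^{-\eta\lambda t_3}/\epsilon$.
\end{enumerate}
Outside these events, $\norm{\bw_t-\bv}^2\le\epsilon$ for all $t\ge t_1+t_2+t_3$. From $p\le1/\pi$ we get $1\geq h\ge150\,\eta\lambda$, and hence $\Delta\ge(\eta\lambda/B)^3$. Thus
\[
\eta\lambda(t_1+t_2+t_3)\le\log\frac1\epsilon+3\log\frac{BW}{\eta\lambda}+\Big(2+\frac{86}p\Big)\log\frac3\delta+4\eta\lambda,
\]
and so $t_1+t_2+t_3\le T$ whenever \eqref{eq:T} holds.

Since $\delta$ is arbitrary, the first time $t^*$ with $D(\bw_{t^*})<0$ is almost surely finite. By \eqref{eq:in}, the sequence $(1-\eta\lambda)^{-j}\norm{\bw_{t^*+j}-\bv}^2$, $j\ge0$, is a nonnegative supermartingale. It is therefore almost surely bounded, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unb}]
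The proof of Thm.~\ref{thm:main}, including its lemmas, uses only the following properties of a batch, conditionally on the past. The samples are i.i.d.\ and have norm at most $R$, where $R\geq\alpha$. The law of their projection on $V_{\bw_t}$ dominates $\beta$ times Lebesgue measure on the disc of radius $\alpha$. This law gives no mass to the nonzero points of any line through the origin.

Define a modified run as follows. At the current point $\bw$, replace each sample with $\norm\bx>R$ by $P_\bw\bx$ if $\norm{P_\bw\bx}\le\alpha$, and by $\zero$ otherwise. The modified samples have norm at most $R$. Their projections are unchanged inside the disc, and are otherwise unchanged or zero. So all the properties hold, and the conclusion of Thm.~\ref{thm:main} applies to the modified run. The two runs agree up to time $T$ unless one of the $BT$ samples has norm greater than $R$.
\end{proof}

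\subsection{The Lower Bound}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
In \eqref{eq:H} we have $0\preceq H\preceq I$. Each step therefore multiplies $\norm{\bw_t-\bv}$ by at least $1-\eta\ge e^{-2\eta}$, which gives the first inequality.

For the second, put $r_t=(1-\eta/8)^t$ and $\be_t=\bw_t+r_t\bv$, so that $\be_0=\zero$. Let $S$ be the first time with $\norm{\be_t}\ge r_t^2/2$. For $t<S$ we have $\bv^\top\bw_t<0$, and hence $\norm{\bw_t-\bv}>1$. It thus suffices to bound $\Pr(S\le T)$.

For $t<S$, the angle $\psi$ between $\bw_t$ and $-\bv$ satisfies $\psi\le\frac\pi2\sin\psi\le\frac\pi2\norm{\be_t}/r_t$. By (F1) with $\varsigma=1/4$,
\[
\E[\be_{t+1}\mid\bw_t]=(1-\eta/8)\be_t+\eta\bk(\bw_t),\qquad\norm{\bk(\bw_t)}\le\frac{\pi\norm{\be_t}^2}{16r_t^2}\le\frac{\norm{\be_t}}8.
\]
So the conditional mean of $\be_{t+1}$ has norm at most $\norm{\be_t}$. Its conditional variance is at most $4\eta^2/B$, because $\norm{\bg(\bw_t,\bx)}\le\norm{\bw_t-\bv}\le2$. It follows that $\E\norm{\be_{\min\{S,T\}}}^2\le4\eta^2T/B$. By Markov's inequality,
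\[
\Pr(S\le T)\le\frac{16\eta^2T}{Br_T^4}\le\frac{16\eta}Be^{\eta T},
\]
where we used $r_T\ge e^{-\eta T/7}$ and $\eta T\le e^{3\eta T/7}$.
\end{proof}

\section{Proofs from Sec.~\ref{sec:gd}}\label{app:gd}

\begin{proof}[Proof of Thm.~\ref{thm:gd}]
We have $\Lambda\ge\E[b^2]\ge\pi\beta\alpha^4/4$, so $\kappa\le1$. The hypothesis says that $D(\bw_0)<\kappa\norm{\bw_0}$. It also implies $\norm{\bw_0}<3$, so $\norm{\bw_0-\bv}<2$ and the choice $W=3$ is valid. Write $\Gamma_t=\E[\ell(\bw_t,\bx)]$.

We show that the trajectory avoids the closed cone $\mathcal C=\{\bw:\bv^\top\bw\le-\norm\bw/2\}$, which contains the origin. Suppose not, and let $t$ be the first time it lies in $\mathcal C$. Then $D(\bw_t)\ge\norm{\bw_t}\geq 0$. Since $D$ is non-increasing, $\norm{\bw_j-\bv}\ge1$ at every earlier time $j$. Thm.~\ref{thm:prog}(1) then gives $\Gamma_j\ge\lambda$, and by Lemma~\ref{lem:mono},
\[
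\Gamma_j\ge\sqrt{\lambda\Gamma_j}\ge\kappa\norm{\nabla F(\bw_j)}.
\]
Using Lemma~\ref{lem:mono} again, for both methods the decrease of $D$ up to time $t$ is at least $\kappa$ times the length of the trajectory. Consequently,
\[
\norm{\bw_t}\le D(\bw_t)\le D(\bw_0)-\kappa\big(\norm{\bw_0}-\norm{\bw_t}\big)<\kappa\norm{\bw_t},
\]
which contradicts $\kappa\le1$. Thus $\Gamma_t\ge\lambda\norm{\bw_t-\bv}^2$ at all times, and both rates follow from Lemma~\ref{lem:mono}.

Under the alternative hypothesis, $\eta\lambda\le\kappa^2\le1$ and $\norm{\bw_0-\bv}^2\le1+\norm{\bw_0}+\norm{\bw_0}^2\le1+\eta\lambda$. By Lemma~\ref{lem:mono} and Thm.~\ref{thm:prog}(1), $\norm{\bw_1-\bv}^2\le(1-\eta\lambda)\norm{\bw_0-\bv}^2<1$. From then on $\theta(\bw_t)<\pi/2$, so the same contraction holds at every step.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Gaussian concentration gives $\Pr(\norm{\bw_0}\ge2\tau)\le e^{-d/2}$. The spherical cap bound \cite[Lemma 2.2]{ball} gives $\Pr(\cos\theta(\bw_0)\le-s)\le e^{-s^2d/2}$ for $s\in[0,1)$. Apply Thm.~\ref{thm:gd}, taking $s=\kappa/4$ for the first claim and $s=1/2$ for the second.
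\end{proof}

\end{document}
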